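# Two Features Suffice for Riemannian Neural Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian neural optimal transport (RNOT) represents a transport potential on a closed $p$-dimensional manifold as the $c$-transform of a neural network applied to a feature map. Existing guarantees require injective features, and existing rates use an embedding in $\mathbb R^{2p}$. We determine how far these results can be improved. RNOT is universal exactly when the feature map has a dense set of one-point fibers. On every closed manifold, the least number of Lipschitz features that works is two. The least number of distance-to-landmark features is $p+1$, and almost every choice of $p+1$ landmarks works. With either choice, ReLU networks with $W$ bounded weights approximate transport problems of smoothness $r$ with potential error $O(W^{-2r/p})$ and pointwise map error $O(W^{-2(r-1)/p})$. Both exponents improve on the known ones, and we prove that no other feature map does better with bounded weights.

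## 1 Introduction

Optimal transport (OT) turns samples from a reference distribution into samples from a target by moving them at least cost. On a Riemannian manifold, the optimal map for the squared distance comes from a $c$-concave potential (McCann, 2001). The RNOT model of Micheli et al. (2026a) builds this potential in three stages: a fixed feature map $\varphi:\mathcal M\to\mathbb R^n$, a neural network $f$, and the $c$-transform of $f\circ\varphi$. They prove that the model is universal when $\varphi$ is injective, and that smooth problems need only polynomially many weights in the inverse accuracy.

Two kinds of features appear in that work. The rates are proved for a Whitney embedding in $\mathbb R^{2p}$. The implementation uses distances to landmarks, for which injectivity is obtained by taking a fine net of the manifold. These distances are not smooth across cut loci, and no rate is given for them.

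Injectivity seems unavoidable, because $f\circ\varphi$ cannot approximate a function that separates two points with equal features (Kratsios and Bilokopytov, 2020). But RNOT only needs the $c$-transform of $f\circ\varphi$ to be accurate. The minimization in the $c$-transform ignores points where the network output is very low. The network can therefore discard ambiguous feature values, provided that unambiguous ones occur near every point.

**The main contribution of this paper** is to turn this observation into sharp bounds on the features and on the size of RNOT models. The table summarizes them, with $r$ denoting the smoothness of the prepotential. Every entry in the last column is optimal, the last two among networks with bounded weights.

| | Micheli et al. (2026a) | This paper |
|---|---|---|
| Condition for universality | injective | almost one-to-one |
| Number of features | $2p$ | $2$ |
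| Number of landmarks | a fine net, no rate | $p+1$, with the rates below |
| Weights for potential error $\varepsilon$ | $\varepsilon^{-4p/(3r)}$ | $\varepsilon^{-p/(2r)}$ |
| Weights for pointwise map error $\varepsilon$ | $\varepsilon^{-8p/(3r)}$ | $\varepsilon^{-p/(2(r-1))}$ |

## 2 Background

Let $\mathcal M$ be a closed, connected, smooth Riemannian manifold of dimension $p\ge1$. We write $d$ for its distance, $\mathrm{diam}$ for its diameter, $\mathrm{inj}$ for its injectivity radius and $\mathrm{vol}$ for its volume, normalized to mass one. A set is *$\delta$-dense* if every point lies within distance $\delta$ of it. Earlier work is discussed in Appendix A.

### 2.1 Background on Optimal Transport

The cost is $c=\frac12d^2$. The $c$-transform of a continuous function $\psi$ is
$$\psi^c(x)=\min_{y\in\mathcal M}\{c(x,y)-\psi(y)\}.\tag{1}$$
Functions of this form are *$c$-concave*. We use the following standard facts (McCann, 2001; Cordero-Erausquin et al., 2001).

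**(O1)** The $c$-transform is order reversing and 1-Lipschitz for $\|\cdot\|_\infty$. One has $\psi\le\psi^{cc}$, with equality exactly when $\psi$ is $c$-concave. The functions $c(\cdot,y)$ are $c$-concave, and all $c$-concave functions are $\mathrm{diam}$-Lipschitz.

**(O2)** There is $K$ such that, whenever $\exp_xw=y$ and $|w|=d(x,y)$,
$$c(\exp_xv,y)\le c(x,y)-\langle w,v\rangle+K|v|^2\qquad\text{for all }v\in T_x\mathcal M.$$
Thus $c$-concave functions $\phi$ are uniformly semiconcave. They satisfy $\Delta\phi\le2pK$ as distributions and have a second-order Taylor expansion almost everywhere.

**(O3)** Where $\phi=\psi^c$ is differentiable, the minimizer in (1) is unique and equals $T_\phi(x):=\exp_x(-\nabla\phi(x))$, and $\nabla\phi(x)=\nabla_xc(x,T_\phi(x))$. The OT maps with source $\mu\ll\mathrm{vol}$ are exactly the maps $T_\phi$, up to $\mu$-null sets.

For an OT map $T_\star=T_{\phi_\star}$, we call $\psi_\star=\phi_\star^c$ its *prepotential*. We also set $\mathrm{RMSE}(T,S)^2=\int d(T,S)^2\,d\mathrm{vol}$.

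### 2.2 Background on RNOT and ReLU Networks

A *feature map* is any continuous $\varphi:\mathcal M\to\mathbb R^n$. Let $\mathcal F\subset C(\mathbb R^n)$ be dense for uniform convergence on compact sets, as the class of ReLU networks is. The *RNOT potentials* are the functions $(f\circ\varphi)^c$ with $f\in\mathcal F$. The *RNOT map* $\hat T_f$ sends $x$ to any minimizer of $c(x,\cdot)-f\circ\varphi$.

As in Micheli et al. (2026a), a network is a directed acyclic graph with ReLU hidden units and a linear output. Its size $W$ is the number of its weights, biases included. We write $\mathcal{NN}(W,B)$ for the networks of size at most $W$ with all weights in $[-B,B]$.

For an integer $r\ge2$, the space $C^{r-1,1}$ consists of the functions whose derivatives of orders $0,\dots,r-1$ are bounded and Lipschitz. Micheli et al. take $r=kp+1$ with $k\in\mathbb N$.

## 3 Why RNOT Does Not Need Injective Features

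The starting point is that the $c$-transform tolerates large errors of one sign.

**Lemma 3.1 (One-Sided Approximation).** *Let $\psi$ be $L$-Lipschitz and $\hat\psi$ continuous. Suppose $\hat\psi\le\psi+\eta$ everywhere and $\hat\psi\ge\psi-\eta$ on a $\delta$-dense set. Then*
$$\psi^c-\eta\le\hat\psi^c\le\psi^c+\eta+(L+\mathrm{diam})\delta.$$

*Proof.* The first inequality follows from order reversal. For the second, evaluate $c(x,\cdot)-\hat\psi$ at a point of the $\delta$-dense set within $\delta$ of a minimizer in (1). ∎

So it matters only whether small fibers can be found everywhere.

**Definition 3.2 (Resolution).** A *fiber* of $\varphi$ is a nonempty set $\varphi^{-1}(z)$. The *resolution* $\varrho(\varphi)$ is the infimum of the $\rho>0$ such that every closed ball of radius $\rho$ contains a whole fiber. The map $\varphi$ is *almost one-to-one* if its one-point fibers form a dense subset of $\mathcal M$.

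The resolution determines the error that remains when the network is arbitrarily large.

**Theorem 3.3 (Error Floor of a Feature Map).** *For every feature map,*
$$\frac{\mathrm{inj}}4\,\varrho(\varphi)\ \le\ \sup_{\phi\ c\text{-concave}}\ \inf_{f\in\mathcal F}\|\phi-(f\circ\varphi)^c\|_\infty\ \le\ \mathrm{diam}\cdot\varrho(\varphi).$$

The proof is in Appendix B.2. On round spheres, the two bounds differ by a factor of four in every dimension.

**Theorem 3.4 (Characterization of Universality).** *The following are equivalent.*

- *(a) $\varphi$ is almost one-to-one.*
- *(b) $\varrho(\varphi)=0$.*
- *(c) RNOT potentials are uniformly dense in the $c$-concave functions.*
- *(d) For all probability measures $\mu\ll\mathrm{vol}$ and $\nu$, some sequence of RNOT maps converges $\mu$-a.e. to the OT map.*
- *(e) Statement (d) holds whenever $\mu=\mathrm{vol}$ and the prepotential is $C^\infty$.*

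The proof is in Appendix B.3. We call such feature maps *universal*. Statement (d) is the conclusion that Micheli et al. (2026a, Theorem 4.1) obtain for injective $\varphi$.

## 4 The Least Number of Features

Theorem 3.4 reduces the counting of features to a geometric question. There are two obstructions.

**Theorem 4.1 (Barriers to Universality).** *No feature map into $\mathbb R$ is universal. If $n\le p$ and $\varphi:\mathcal M\to\mathbb R^n$ is $C^1$ on some nonempty open set, then $\varphi$ is not universal. In particular, the distances to $p$ or fewer landmarks are never universal.*

The proof is in Appendix B.4. Both bounds are attained on every manifold.

**Theorem 4.2 (Minimal Universal Features).** *The following feature maps are universal:*

- *(i) the Lipschitz map $\mathcal M\to[0,1]^2$ constructed in Appendix B.5;*
- *(ii) the map $y\mapsto(d(y,\ell_i)/\mathrm{diam})_{i=0}^p$, for almost every $(\ell_0,\dots,\ell_p)\in\mathcal M^{p+1}$;*
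- *(iii) a suitable $C^\infty$ map $\mathcal M\to[0,1]^{p+1}$.*

This follows from the stronger Theorem 5.2. The map in (i) is not injective when $p\ge2$. The maps in (ii) and (iii) are never injective when $\mathcal M$ is nonorientable, since such a manifold does not embed in $\mathbb R^{p+1}$.

## 5 Minimal Features Attain the Optimal Rates

A network that receives so few features must recognize the unambiguous values and work out which points they represent. We now show, in three steps, that this does not affect the order of its size.

**Step 1: Decoding the Features.** Fix a finite smooth partition of unity $(\chi_a)$ and smooth maps $\xi_a:\mathcal M\to[0,1]^p$ such that $\xi_a$ is a chart near $\operatorname{supp}\chi_a$. Together they form a smooth embedding
$$\Phi=(\chi_a,\xi_a)_a:\mathcal M\to[0,1]^q.$$
It is used only to name points and is not an input to the network.

**Definition 5.1 (Decodable Features).** Let $\varphi:\mathcal M\to[0,1]^n$ be a feature map and let $\tau=2^{-b}$ with $b\ge2$ an integer. A grid point $z\in\tau\mathbb Z^n\cap[0,1]^n$ is *adjacent* to $y\in\mathcal M$ if $|z-\varphi(y)|_\infty\le\tau$. A *$\delta$-decoder of mesh $\tau$* is a Boolean circuit that reads the binary digits of $z$ and either rejects or outputs the digits of a point $u(z)\in[0,1]^q$. It must satisfy two conditions.

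- *Soundness:* if $z$ is accepted and adjacent to $y$, then $|u(z)-\Phi(y)|_\infty\le\delta$.
- *Density:* the points whose adjacent grid points are all accepted form a $\delta$-dense set.

The map $\varphi$ is *decodable* if, for each $\eta>0$, there is $C$ such that every $\delta\in(0,\frac12)$ has a $\delta$-decoder of mesh at least $\delta^C$ and size at most $C\delta^{-\eta}$.

**Theorem 5.2 (Decodability).** *Decodable feature maps are universal, and the three kinds of feature maps in Theorem 4.2 are decodable.*

The proof is in Appendix B.5. It makes no assumption on curvature or on the cut locus.

**Step 2: Approximating Potentials and Maps.** For a $c$-concave prepotential $\psi_\star$, let $\lambda(x)$ be the largest number in $[0,1]$ such that
$$c(x,y)-\psi_\star(y)\ge\phi_\star(x)+\lambda(x)\,d(y,T_\star(x))^2\qquad\text{for all }y.\tag{2}$$
Here $T_\star(x)$ is any minimizer of the left side. The number $\lambda(x)$ is positive almost everywhere (Lemma B.2). It plays the role of the constant $C(x)$ in Micheli et al. (2026a, Theorem 5.3).

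**Theorem 5.3 (Rates with Two Features or $p+1$ Landmarks).** *Let $\varphi$ be decodable, let $r\ge2$ be an integer and let $R>0$. There is $C=C(\mathcal M,\varphi,r,R)$ with the following property. For every $W\ge1$ and every $c$-concave $\psi_\star$ with $\|\psi_\star\|_{C^{r-1,1}}\le R$, some $f\in\mathcal{NN}(W,1)$ satisfies*
$$\|(f\circ\varphi)^c-\phi_\star\|_\infty\le CW^{-2r/p},\qquad d\big(\hat T_f(x),T_\star(x)\big)\le\frac{C}{\lambda(x)}\,W^{-2(r-1)/p}.$$
*The second bound holds at every $x$ with $\lambda(x)>0$, for every choice of minimizer.*

The proof is in Appendix B.6. For $r=kp+1$, pointwise accuracy $\varepsilon$ takes $O(\varepsilon^{-1/(2k)})$ weights. The depth is at most $W+1$, so the depth bounds of Micheli et al. improve as well.

**Step 3: No Feature Map Does Better.** The next bound allows the features to be exponentially many and to depend on $W$.

**Theorem 5.4 (Optimality of the Rates).** *For each integer $r\ge2$ there is $C=C(\mathcal M,r)$ with the following property. Let $W\ge1$, $B\ge2$, $n\le2^W$, and let $\varphi:\mathcal M\to[-B,B]^n$ be any feature map. Then there is a smooth $c$-concave $\psi_\star$, with $\|\psi_\star\|_{C^{r-1,1}}\le1$ and $\lambda\ge\frac14$ everywhere, such that every $f\in\mathcal{NN}(W,B)$ satisfies*
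$$\|(f\circ\varphi)^c-\phi_\star\|_\infty\ge\frac{(W^2\log B)^{-r/p}}{C},\qquad\mathrm{RMSE}(\hat T_f,T_\star)\ge\frac{(W^2\log B)^{-(r-1)/p}}{C}.$$

The proof is in Appendix B.7. For fixed $B$, these bounds match Theorem 5.3 up to constant factors.

## 6 Discussion and Limitations

The $c$-transform is introduced in RNOT to enforce $c$-concavity, but it also changes which features are sufficient. Two Lipschitz features, or $p+1$ uniformly random landmarks, give the best rates available to networks with bounded weights, and neither number can be lowered.

The constants in the rates depend on the manifold, including its dimension, and on the chosen landmarks. Theorem 5.4 does not cover unbounded weights. The networks use bit extraction and therefore need precise weights. Finally, the results concern the exact $c$-transform. The inner objectives constructed here can have many local minima, and we make no claim about training or about evaluating them by gradient descent. Additional landmarks may be useful for those purposes.

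## A Related Work

**Neural transport on manifolds.** Cohen et al. (2021) approximate $c$-concave functions by minimizing over a finite net, which is the idea behind Lemma 3.1. Rezende and Racanière (2021) use the inner minimization as an implicit layer. The closest work is Micheli et al. (2026a). Its entropic sequel (Micheli et al., 2026b) also assumes injective features.

**Almost injective maps.** Almost one-to-one maps are classical in topology (Blokh et al., 2006), and the equivalence of (a) and (b) in Theorem 3.4 goes back to Whyburn (1939). Bestvina and Walsh (1984) construct continuous almost one-to-one surjections $\mathbb R^n\to\mathbb R^m$ for $n>m\ge2$. That such maps can lower dimension is therefore known. Our construction is also Lipschitz and cheap to decode.

Alberti et al. (2019) and Barański et al. (2020) show that $p+1$ generic linear measurements are injective on a set of full measure. The map in Theorem 4.2(iii) is of this kind. Our Borel–Cantelli argument follows the pattern of Hunt and Kaloshin (1999). Landmark distances are neither smooth nor linear in the random parameter, and we obtain the required probability estimate from transport stability.

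**Approximation by ReLU networks.** The exponent $2r/p$ for functions on a cube is due to Yarotsky and Zhevnerchuk (2020). Nagler (2026) gives sharp bounds on the cube with bounded weights. We use bit extraction (Bartlett et al., 1998) and multiscale coding of polynomials, as in Siegel (2023). Replacing smooth functions by semialgebraic ones follows Yomdin (1983). Theorem 5.4 combines a standard entropy count with a family of bump potentials like that of Hütter and Rigollet (2021).

**What is new here.** The new results are the exact condition for RNOT universality, the resulting feature counts, and optimal rates for potentials and maps at those counts. To our knowledge, no rate for landmark RNOT on general manifolds has been published, even with injective features.

## B Proofs

The letter $C$ denotes constants that may change between lines. They never depend on the individual potential, on $W$, or on the scales $h,\delta,\tau$.

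### B.1 Auxiliary Results on $c$-Concave Functions

The first lemma is a localized relative of the interpolation inequalities used in OT stability (Delalande and Mérigot, 2021).

**Lemma B.1 (Localized Stability).** *For $c$-concave $\phi_0,\phi_1$ and $t>0$,*
$$\int_{\{|\phi_0-\phi_1|\le t\}}d(T_{\phi_0},T_{\phi_1})^2\,d\mathrm{vol}\le Ct.$$
*In particular, $\mathrm{RMSE}(T_{\phi_0},T_{\phi_1})^2\le C\|\phi_0-\phi_1\|_\infty$.*

*Proof.* By (O2), $\Delta\phi_i$ is a signed measure of total mass zero bounded above by $2pK\,\mathrm{vol}$. Its total variation is thus at most $4pK$. Let $g=\phi_0-\phi_1$, and let $\bar g$ be its truncation to $[-2t,2t]$. Approximating $\bar g$ by smooth functions, uniformly and in $H^1$, gives
$$\int_{\{|g|<2t\}}|\nabla g|^2\,d\mathrm{vol}=\int\langle\nabla g,\nabla\bar g\rangle\,d\mathrm{vol}=-\int\bar g\,d(\Delta g)\le16pKt.$$
The maps $\exp_x$ are uniformly Lipschitz on $\{|v|\le\mathrm{diam}\}$, so $d(T_{\phi_0},T_{\phi_1})\le C|\nabla g|$ almost everywhere. ∎

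**Lemma B.2 (Quadratic Growth).** *In (2), $\lambda(x)>0$ for $\mathrm{vol}$-almost every $x$.*

*Proof.* Let $\phi_\star$ have a second-order expansion at $x$. Since it is also Lipschitz, there is $K_x>0$ with
$$\phi_\star(\exp_xv)\ge\phi_\star(x)+\langle\nabla\phi_\star(x),v\rangle-K_x|v|^2\qquad\text{for all }v.$$
Write $y=\exp_xw$ with $|w|=d(x,y)$. Using $\phi_\star\le c(\cdot,y)-\psi_\star(y)$ and (O2), we get
$$c(x,y)-\psi_\star(y)-\phi_\star(x)\ge\langle w+\nabla\phi_\star(x),v\rangle-(K+K_x)|v|^2.$$
The maximum of the right side over $v$ is $|w+\nabla\phi_\star(x)|^2/(4K+4K_x)$. Finally, $d(y,T_\star(x))\le C|w+\nabla\phi_\star(x)|$. ∎

The next lemma is standard (see Glaudo, 2018). We include its proof for the growth constant.

**Lemma B.3 (Small Prepotentials).** *Every smooth $\psi$ with sufficiently small $C^2$ norm is $c$-concave and has $\lambda\ge\frac14$ everywhere. Moreover, $T_{\psi^c}$ is the inverse of $S(y)=\exp_y(-\nabla\psi(y))$, and both maps are 2-Lipschitz.*

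*Proof.* Choose $\rho$ so that each ball $B(x,\rho)$ is geodesically convex and $c(x,\cdot)$ has Hessian at least $\frac34$ on it. Let $\|\psi\|_{C^2}\le a$ with $a$ small, and put $F=c(x,\cdot)-\psi$.

Any minimizer $y_\star$ of $F$ satisfies $d(x,y_\star)\le2\sqrt a<\rho$. On the ball, $F$ has Hessian at least $\frac12$. So $y_\star$ is its only critical point there, and $F(y)-F(y_\star)\ge\frac14d(y,y_\star)^2$ on the ball. The same bound holds outside the ball, because there
$$F(y)-F(y_\star)\ge\tfrac12d(x,y)^2-2a\ge\tfrac14\big(d(x,y)+2\sqrt a\big)^2.$$

Each $y$ is the critical point for $x=S(y)$, hence the minimizer. This gives $\psi^{cc}=\psi$ and $T_{\psi^c}\circ S=\mathrm{id}$. Since $S$ is $C^1$-close to the identity, it is a diffeomorphism with the stated Lipschitz bounds. ∎

### B.2 Proof of Theorem 3.3

**Step 1: Upper bound.** Let $\psi=\phi^c$, $\rho>\varrho(\varphi)$ and $\eta>0$. For each point of a finite $\eta$-dense set, choose a fiber $\varphi^{-1}(z_i)$ in the closed $\rho$-ball around it. Let $y_i$ minimize $\psi$ on this fiber. The points $y_i$ are $(\rho+\eta)$-dense. Define the continuous functions
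$$f_t(z)=\min_y\{\psi(y)+t|z-\varphi(y)|\}.$$
Then $f_t\circ\varphi\le\psi$, and compactness gives $f_t(z_i)\to\psi(y_i)$ as $t\to\infty$. For large $t$, Lemma 3.1 yields
$$-\eta\le(f_t\circ\varphi)^c-\phi\le\eta+2\,\mathrm{diam}\,(\rho+\eta).$$
Add $\mathrm{diam}\,(\rho+\eta)$ to $f_t$ and approximate the result on $\varphi(\mathcal M)$ by elements of $\mathcal F$. Then let $\eta\downarrow0$ and $\rho\downarrow\varrho(\varphi)$.

**Step 2: Locating a fiber.** Let $\hat\psi=f\circ\varphi$ with $f$ continuous, and suppose $\|\hat\psi^c-\phi\|_\infty\le\varepsilon$. Then $\hat\psi\le\hat\psi^{cc}\le\phi^c+\varepsilon$. Also
$$\max\hat\psi=-\min\hat\psi^c\ge-\min\phi-\varepsilon=\max\phi^c-\varepsilon.$$
The maximizers of $\hat\psi$ form a union of fibers. Hence
$$\{\phi^c\ge\max\phi^c-2\varepsilon\}\ \text{ contains a fiber.}\tag{3}$$

**Step 3: Lower bound.** Take $\phi=c(\cdot,y_0)$, so that $\max\phi^c=0$. Let $t=d(y,y_0)$. We claim that $\phi^c(y)\le-\mathrm{inj}\cdot t/2$.

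If $t\ge\mathrm{inj}$, test the minimum defining $\phi^c(y)$ at $x=y$. Otherwise, test it at the point at distance $\mathrm{inj}$ from $y_0$ on the geodesic through $y$. This gives
$$\phi^c(y)\le\tfrac12(\mathrm{inj}-t)^2-\tfrac12\mathrm{inj}^2\le-\mathrm{inj}\cdot t/2.$$
By (3), approximation of $\phi$ within $\varepsilon$ puts a fiber in the closed ball of radius $4\varepsilon/\mathrm{inj}$ around $y_0$. The point $y_0$ is arbitrary. ∎

### B.3 Proof of Theorem 3.4

Clearly (a) implies (b). Conversely, the set of points whose fiber has diameter less than $1/j$ is open by compactness, and (b) makes it dense. Baire's theorem gives (a).

Theorem 3.3 shows that (b) and (c) are equivalent. Under (c), Lemma B.1 gives RNOT maps converging to any given $T_\phi$ in $L^2(\mathrm{vol})$. A subsequence converges almost everywhere, which proves (d). Statement (e) is a special case of (d).

Assume (e) and fix $y_0$. By Lemma B.3, there is a smooth $c$-concave $\psi$ whose only maximizer is $y_0$. Put $\phi=\psi^c$, and take RNOT potentials $\phi_j$ with $T_{\phi_j}\to T_\phi$ almost everywhere.

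After adding constants and passing to a subsequence, Arzelà–Ascoli gives a uniform limit $\phi_\infty$, which is $c$-concave by (O1). Lemma B.1 gives $T_{\phi_\infty}=T_\phi$ almost everywhere. By (O3) the gradients agree almost everywhere, so $\phi_\infty-\phi$ is constant. Thus (3) holds for $\phi$ and every $\varepsilon>0$. The sets in (3) shrink to $y_0$, which proves (b). ∎

### B.4 Proof of Theorem 4.1

Removing one point does not disconnect $\mathcal M$. So if $n=1$, a one-point fiber must lie over $\min\varphi$ or $\max\varphi$. There are at most two such fibers.

Now let $n\le p$, and let $\varphi$ be $C^1$ on an open set. Pass to a nonempty open subset $U$ on which its rank is constant. We show that $U$ contains no one-point fiber. If the rank is less than $p$, this follows from the constant rank theorem.

Otherwise $n=p$ and $\varphi$ is a local homeomorphism on $U$. Suppose $\{y\}\subset U$ is a fiber. In homology with coefficients in $\mathbb Z/2$, both maps in
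$$H_p(\mathcal M)\to H_p(\mathcal M,\mathcal M\setminus\{y\})\xrightarrow{\ \varphi_*\ }H_p(\mathbb R^p,\mathbb R^p\setminus\{\varphi(y)\})=\mathbb Z/2$$
are isomorphisms, the second by excision. But their composition factors through $H_p(\mathbb R^p)=0$, a contradiction.

Finitely many distance functions are smooth outside a closed null set, so the argument applies to landmarks. Theorem 3.4 completes the proof. ∎

### B.5 Proof of Theorems 4.2 and 5.2

Let $y$ belong to the $\delta$-dense set of a decoder. A grid point adjacent to $y$ is accepted and is adjacent to the whole fiber of $y$. So $\Phi$ varies by at most $2\delta$ on that fiber. Since $\Phi$ is an embedding, decodable maps have resolution zero and are universal.

A $\delta$-decoder also serves for every larger $\delta$. To prove decodability, it is therefore enough to construct $C\delta_j$-decoders, with the required bounds, along a fixed sequence $\delta_j\downarrow0$ satisfying $\delta_{j+1}\ge\delta_j^{C}$.

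#### Two Lipschitz features

At each scale, the image of $\mathcal M$ will lie on the lines of a planar grid, except for short spikes into the squares. The column of a square records which part of $\mathcal M$ can enter it.

**Step 1: Scales and labels.** Let $\delta_1$ be a sufficiently small power of two, and set
$$\rho_j=\delta_j^2,\qquad\tau_j=\delta_j^{q+3},\qquad\delta_{j+1}=\tau_j.$$
Let $Y_j$ be a maximal $\delta_j$-separated subset of $\mathcal M$. For $y\in Y_j$, round each coordinate of $\Phi(y)$ to a nearest multiple of $\delta_j$ in $[0,1)$. Concatenating the binary digits gives an integer $0\le m(y)<\delta_j^{-q}$.

Let $\Gamma(\tau)\subset\mathbb R^2$ be the set of points with at least one coordinate in $\tau\mathbb Z$. The complement of $\Gamma(\tau_j)$ consists of open squares. Give the square with lower left corner $\tau_j(i,i')$ the label $i\bmod\delta_j^{-q}$.

**Step 2: Induction.** Start from $\varphi^{(0)}\equiv(\frac12,\frac12)$. Suppose $\varphi^{(j-1)}$ is Lipschitz with image in $\Gamma(\tau_j)$.

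Define $\pi_j:\mathcal M\to\mathcal M$ to be the identity outside the balls $B(y,\delta_j/3)$, $y\in Y_j$. In normal coordinates on each ball, let it preserve directions and change the radius $t$ to $(t-\rho_j)_+/(1-3\delta_j)$. This map is continuous, collapses $B(y,\rho_j)$ to $y$, and moves points by at most $\rho_j$. Normal coordinates distort lengths by a factor $1+O(\delta_j^2)$, so $\pi_j$ is $(1+C\delta_j)$-Lipschitz.

For $y\in Y_j$, choose a path that starts at $\varphi^{(j-1)}(y)$, follows $\Gamma(\tau_j)$ to the midpoint of the lower side of a square labeled $m(y)$, and goes straight to its center. It can be chosen with length at most $(\delta_j^{-q}+2)\tau_j\le\rho_j$. Parameterize it by a 1-Lipschitz map $\gamma_y:[0,\rho_j]\to\mathbb R^2$, and set
$$\varphi^{(j)}(x)=\begin{cases}\gamma_y(\rho_j-d(x,y)),&x\in B(y,\rho_j),\ y\in Y_j,\\ \varphi^{(j-1)}(\pi_j(x)),&\text{otherwise.}\end{cases}$$
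The formulas agree on the boundaries of the balls. The image lies in $\Gamma(\tau_j/2)\subset\Gamma(\tau_{j+1})$, so the induction continues. By construction:

- **(P1)** For $y\in Y_j$, the point $\varphi^{(j)}(y)$ is the center of a square.
- **(P2)** If $\varphi^{(j)}(x)$ lies in an open square labeled $m$, then $d(x,y)<\rho_j$ for some $y\in Y_j$ with $m(y)=m$.

**Step 3: The limit.** Estimating along minimizing geodesics gives
$$\mathrm{Lip}(\varphi^{(j)})\le\max\{1,(1+C\delta_j)\mathrm{Lip}(\varphi^{(j-1)})\}.$$
For small $\delta_1$, all these constants are at most 2. It follows that $\|\varphi^{(j)}-\varphi^{(j-1)}\|_\infty\le3\rho_j$. The maps therefore converge to a 2-Lipschitz map $\varphi:\mathcal M\to[0,1]^2$, and
$$\|\varphi-\varphi^{(j)}\|_\infty\le6\tau_j^2<\tau_j/8.\tag{4}$$

**Step 4: The decoder.** Use mesh $\tau_j/8$. Accept $z$ if it is within sup-distance $\tau_j/4$ of the center of a square, and output the point of $[0,1]^q$ encoded by that square's label. Acceptance depends on the last three digits of each coordinate, and the label is a block of digits of $z_1$. The circuit has size $O(\log(1/\delta_j))$.

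If an accepted $z$ is adjacent to $x$, then (4) puts $\varphi^{(j)}(x)$ at sup-distance less than $\tau_j/2$ from the center. By (P2), the output is within $C\delta_j$ of $\Phi(x)$. By (P1) and (4), every grid point adjacent to a point of $Y_j$ is accepted. Since $Y_j$ is $\delta_j$-dense, this is a $C\delta_j$-decoder.

#### Distances to $p+1$ landmarks

Draw $\ell_0,\dots,\ell_p$ independently from $\mathrm{vol}$, and let $\varphi_i=d(\cdot,\ell_i)/\mathrm{diam}$.

**Step 1: Bisectors are thin.** The potentials $c(\cdot,y)$ and $c(\cdot,y')$ induce the constant maps $y$ and $y'$. So for $y\ne y'$, Lemma B.1 gives
$$\mathrm{vol}\{\ell:|c(\ell,y)-c(\ell,y')|\le t\}\le\frac{Ct}{d(y,y')^2}.\tag{5}$$

**Step 2: Quantitative separation.** For each power of two $\delta<1$, fix in advance a $\delta$-dense set $Y_\delta$ with at most $C\delta^{-p}$ points. Put $A=3p+3$. We claim that almost surely, for all sufficiently small such $\delta$,
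$$y\in Y_\delta,\quad y'\in\mathcal M,\quad\max_i|c(\ell_i,y)-c(\ell_i,y')|\le\delta^A\quad\Longrightarrow\quad d(y,y')\le2\delta.\tag{6}$$

Let $t=\delta^A$. If (6) fails, replace $y'$ by a point $y''\in Y_t$ within $t$ of it. Then $d(y,y'')\ge\delta$, and $|c(\ell_i,y)-c(\ell_i,y'')|\le Ct$ for all $i$. By (5), independence and a union bound over pairs, failure has probability at most
$$C\delta^{-p}t^{-p}\,(t/\delta^2)^{p+1}=C\delta.$$
The Borel–Cantelli lemma proves the claim. Fix landmarks for which it holds.

**Step 3: A smooth formula across the cut locus.** Choose a smooth function $D\ge d^2$ on $\mathcal M\times\mathcal M$ that equals $d^2$ where $d\le\mathrm{inj}/2$. One is obtained by interpolating between $d^2$ and $\mathrm{diam}^2$ with a cutoff. Fix an integer $m\ge2\,\mathrm{diam}/\mathrm{inj}$. With $w_0=y$ and $w_m=\ell_i$,
$$d(y,\ell_i)^2=\min_{w_1,\dots,w_{m-1}}\ m\sum_{j=1}^mD(w_{j-1},w_j).$$
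The triangle and Cauchy–Schwarz inequalities show that the right side is at least the left. Equally spaced points on a minimizing geodesic give equality. Thus
$$\varphi_i(y)^2=\min_{w\in\mathcal M^{m-1}}E_i(y,w),\qquad E_i\in C^\infty(\mathcal M^m).$$

**Step 4: Polynomial models.** Fix an integer $s\ge1$, and put $\tau=2^{-b}=\delta^{A+1}$ and $N=\lceil\tau^{-1/s}\rceil$. Cover $\mathcal M$ by finitely many closed coordinate cubes, and divide each into $N^p$ equal subcubes. Rescaling gives $O(N^p)$ patches $\kappa:[0,1]^p\to\mathcal M$. Their products give patches $\kappa'$ covering $\mathcal M^{m-1}$.

In these coordinates, the derivatives of order $s+1$ of $E_i$ and $\Phi$ are $O_s(N^{-s-1})$. Take Taylor polynomials of degree $s$ and round their coefficients to dyadic rationals with $O_s(b)$ bits. For small $\delta$, this gives polynomials satisfying
$$|P_{i\kappa\kappa'}(v,w)-E_i(\kappa(v),\kappa'(w))|\le\tau,\qquad|Q_\kappa(v)-\Phi(\kappa(v))|_\infty\le\tau$$
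on the unit cubes. Hence $e_{i\kappa}(v):=\min_{\kappa',w}P_{i\kappa\kappa'}(v,w)$ is within $\tau$ of $\varphi_i(\kappa(v))^2$.

**Step 5: The decoder.** Given a grid point $z$ of mesh $\tau$, call $(\kappa,v)$ a *candidate* if
$$|e_{i\kappa}(v)-z_i^2|\le3\tau\qquad\text{for all }i.$$
Reject if there is no candidate. Otherwise, compute the minimum and maximum of each coordinate of $Q_\kappa(v)$ over all candidates, rounded outward to multiples of $\tau$. These define a box. Accept if every side has length at most $C_1\delta$, where $C_1\ge4\,\mathrm{Lip}(\Phi)+4$ is a fixed integer. Output the lower corner, clipped to $[0,1]^q$.

If $z$ is adjacent to $y=\kappa(v)$, then $|\varphi_i(y)^2-z_i^2|\le2\tau$, so $(\kappa,v)$ is a candidate. Any accepted output is then within $C_1\delta+\tau$ of $\Phi(y)$. This proves soundness.

Suppose in addition that $y\in Y_\delta$. Every candidate represents a point $y'$ with $|\varphi_i(y')^2-\varphi_i(y)^2|\le6\tau$ for all $i$. For small $\delta$, (6) gives $d(y,y')\le2\delta$. The sides of the box are then at most $4\,\mathrm{Lip}(\Phi)\delta+4\tau$, so $z$ is accepted. This proves density.

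**Step 6: Size of the decoder.** We use the following theorem of Collins (1975). For a fixed number of real variables, a prenex sentence built from integer polynomial inequalities can be decided in time polynomial in its length, its maximum degree and the bit length of its coefficients. The exponent depends only on the number of variables.

The condition $|e_{i\kappa}(v)-z_i^2|\le3\tau$ says
$$\Big(\forall w\ \bigwedge_{\kappa'}P_{i\kappa\kappa'}(v,w)\ge z_i^2-3\tau\Big)\ \wedge\ \Big(\exists w'\ \bigvee_{\kappa'}P_{i\kappa\kappa'}(v,w')\le z_i^2+3\tau\Big),$$
where $w,w'$ range over the unit cube. For fixed $\kappa$, consider the assertion that a candidate exists with a given coordinate of $Q_\kappa(v)$ above, or below, a given threshold. After clearing denominators, it is a sentence of the above kind in $p+2p(p+1)(m-1)$ variables. This number depends on neither $s$ nor $\delta$.

By bisection, Step 5 requires $O(bN^p)$ such decisions. Its running time on a Turing machine is at most $C_s(bN)^\gamma$, with $\gamma$ independent of $s$. A computation of length $t$ is simulated by a Boolean circuit of size $O(t^2)$. Hard-wiring the polynomials therefore gives a decoder of size at most
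$$C_s(bN)^{2\gamma}\le C_s'\big(\log(1/\delta)\,\delta^{-(A+1)/s}\big)^{2\gamma}.$$
Given $\eta>0$, this is $O(\delta^{-\eta})$ once $s$ is large enough.

#### Smooth features

Take $\varphi_i=\langle\theta_i,\Phi\rangle$, with $\theta_0,\dots,\theta_p$ independent and uniform in $[0,1/q]^q$. Since $\Phi$ is bi-Lipschitz,
$$\mathbb P\big(|\varphi_i(y)-\varphi_i(y')|\le t\big)\le Ct/d(y,y').$$
This replaces (5), and gives (6) with $\varphi_i$ in place of $c(\ell_i,\cdot)$. Steps 4–6 then apply with $E_i(y,w)=\varphi_i(y)$, and with $\varphi_i$ and $z_i$ in place of their squares. ∎

### B.6 Proof of Theorem 5.3

All networks in this subsection have weights in $[-1,1]$. Write $\sigma(t)=t_+$. We allow linear hidden units during the construction. Replacing each of them at the end by the pair $\sigma(t),\sigma(-t)$ multiplies the size by at most four.

Doubling, absolute values and Boolean gates each cost $O(1)$ weights. Generating or multiplying by a constant of modulus at most $2^l$ costs $O(l)$. Multiplying two bounded variables with error $2^{-l}$ also costs $O(l)$, by the construction of Yarotsky (2017, Propositions 2 and 3), whose weights are bounded independently of $l$.

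**Lemma B.4 (Table Lookup).** *Every function $\{0,1\}^l\to\{0,1\}$ is computed by a network of size $O(2^{l/2})$.*

*Proof.* Split the input into two halves and arrange the values in a table $(t_{ij})$ with $O(2^{l/2})$ rows and columns. A binary tree of gates computes the indicators of the requested row and column, with size $O(2^{l/2})$. A weighted sum of the row indicators gives $x=2\sum_{j\ge1}t_{ij}3^{-j}$ for the requested row $i$.

We have $x\le\frac13$ if $t_{i1}=0$, and $x\ge\frac23$ otherwise. So $t_{i1}=\sigma(3x-1)-\sigma(3x-2)$. Replace $x$ by $3x-2t_{i1}$ and repeat to extract the whole row. The column indicators select the answer. ∎

For $k\in\{0,\dots,2^b\}^n$, let $\omega_k(v)=\prod_i(1-|2^bv_i-k_i|)_+$. These functions form a partition of unity on $[0,1]^n$.

**Lemma B.5 (Gluing).** *Let $b\ge2$, and let $|V_k|\le B$ on $I_k=\{v\in[0,1]^n:|2^bv-k|_\infty\le1\}$. Suppose a network of size $S$, given the digits of $k$ and a point $v\in I_k$, returns $V_k(v)$ within $2^{-l}$. Then a network of size $C(S+b^2+l)$ approximates $\sum_k\omega_kV_k$ on $[0,1]^n$ within $C2^{-l}$, where $C=C(n,B)$.*

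*Proof.* Fix $e\in\{0,1,2,3\}^n$. On the unit cube,
$$\Omega_e(v):=\sum_{k\equiv e\ (\mathrm{mod}\ 4)}\omega_k(v)=\prod_i\big(1-\operatorname{dist}(2^bv_i-e_i,4\mathbb Z)\big)_+.$$
Each distance is computed exactly with size $O(b^2)$. To do so, take the absolute value, apply $t\mapsto|t-2^j|$ for $j=b,\dots,2$, and finish with $t\mapsto2-|t-2|$.

If $\Omega_e(v)>0$, exactly one index $k=4m+e$ contributes, and
$$t_i:=(2^bv_i-e_i+2)/4\in[m_i+\tfrac14,m_i+\tfrac34].$$
Extract the digits of $m_i$ by successively comparing with, and subtracting, powers of two. The margin $\frac14$ makes the comparison $t\mapsto\sigma(4t)-\sigma(4t-1)$ exact. This gives the digits of $k$ with size $O(b^2)$.

Apply the given network, clip its output to $[-B,B]$, and multiply approximately by the factors of $\Omega_e$. Where $\Omega_e=0$ the digits may be wrong, but clipping ensures that the result is $O(2^{-l})$. Sum over $e$. ∎

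For the map estimate we need an intermediate function that is close to the target in Lipschitz norm and can be computed to much higher accuracy.

**Lemma B.6 (Computable Approximant).** *Let $\|G\|_{C^{r-1,1}(\mathbb R^p)}\le R$ and $h=2^{-J}$ with $J\ge2$. There are a function $\tilde G$ and a network $g$ of size at most $Ch^{-p/2}$ such that, on $[0,1]^p$,*
$$\|\tilde G-G\|_\infty\le Ch^r,\qquad\mathrm{Lip}(\tilde G-G)\le Ch^{r-1},\qquad\|g-\tilde G\|_\infty\le Ch^{2r}.$$

*Proof.* For $0\le j\le J$ and $k\in\{0,\dots,2^j\}^p$, let $G_{j,k}$ be the Taylor polynomial of degree $r-1$ at $2^{-j}k$. Let $I_{j,k}=\{v\in\mathbb R^p:|2^jv-k|_\infty\le1\}$, and note that $I_{j,k}\subset I_{j-1,\lfloor k/2\rfloor}$. Starting from $P_{-1,0}=0$, define
$$P_{j,k}=P_{j-1,\lfloor k/2\rfloor}+2^{-jr}\sum_{|\alpha|<r}m_{j,k,\alpha}(2^jv-k)^\alpha.\tag{7}$$
Here $m_{j,k,\alpha}$ is an integer nearest to the coefficient of $(2^jv-k)^\alpha$ in $2^{jr}(G_{j,k}-P_{j-1,\lfloor k/2\rfloor})$.

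In this basis, the coefficients of $P_{j,k}-G_{j,k}$ have modulus at most $2^{-jr}$. Taylor's theorem then gives
$$|P_{j,k}-G|\le C2^{-jr},\qquad|\nabla(P_{j,k}-G)|\le C2^{-j(r-1)}\qquad\text{on }I_{j,k}.\tag{8}$$
The polynomial $2^{jr}(G_{j,k}-P_{j-1,\lfloor k/2\rfloor})$ is bounded by $C$ on $I_{j,k}$. This is immediate for $j=0$, and follows from (8) at level $j-1$ otherwise. Equivalence of norms on polynomials gives $|m_{j,k,\alpha}|\le C$.

Set $\tilde G=\sum_k\omega_kP_{J,k}$, using mesh $h$. The functions $\omega_k$ have bounded overlap and gradients $O(1/h)$. Applying (8) to $\tilde G-G=\sum_k\omega_k(P_{J,k}-G)$ proves the first two bounds.

The digits of each ancestor $\lfloor k/2^{J-j}\rfloor$ are leading digits of $k$. By Lemma B.4, all coefficients needed to evaluate (7) are retrieved with total size
$$\sum_{j\le J}C2^{jp/2}\le Ch^{-p/2}.$$
The remaining arithmetic, to accuracy $h^{2r}$, has size polynomial in $J$. Lemma B.5 gives $g$. ∎

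*Proof of Theorem 5.3.* Let $h=2^{-J}$ and $\delta=h^{2r}$.

**Step 1: Passing to charts.** Using cutoffs in the charts, write $\psi_\star=\sum_a\chi_a\,(G_a\circ\xi_a)$ with $\|G_a\|_{C^{r-1,1}(\mathbb R^p)}\le C$. Apply Lemma B.6 to each $G_a$, and define
$$H\big((t_a,v_a)_a\big)=\sum_at_a\tilde G_a(v_a)\quad\text{on }[0,1]^q,\qquad\tilde\psi=H\circ\Phi.$$
Then $H$ is $C$-Lipschitz and $|H|\le B_0$ for a constant $B_0$. A network of size $Ch^{-p/2}$ computes $H$ within $C\delta$. Moreover,
$$\|\tilde\psi-\psi_\star\|_\infty\le Ch^r,\qquad\mathrm{Lip}(\tilde\psi-\psi_\star)\le Ch^{r-1}.\tag{9}$$

**Step 2: Discarding ambiguous features.** Take a $\delta$-decoder with $\eta=p/(4r)$. It has size at most $Ch^{-p/2}$ and mesh $\tau=2^{-b}$ with $b\le CJ$. Define
$$V_k=\begin{cases}H(u(\tau k)),&\tau k\text{ accepted},\\-B_0,&\tau k\text{ rejected}.\end{cases}$$
Composing the decoder with the network for $H$, and selecting by the acceptance bit, computes $V_k$ within $C\delta$. Lemma B.5 gives a network $f$ of size $Ch^{-p/2}$ that is within $C\delta$ of $\sum_k\omega_kV_k$. Put $\hat\psi=f\circ\varphi$.

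Only grid points adjacent to $y$ contribute to this sum at $\varphi(y)$. For accepted ones, soundness gives $|V_k-\tilde\psi(y)|\le C\delta$. For rejected ones, $V_k\le\tilde\psi(y)$. Hence $\hat\psi\le\tilde\psi+C\delta$ everywhere, and the density condition gives $\hat\psi\ge\tilde\psi-C\delta$ on a $\delta$-dense set. By Lemma 3.1,
$$\|\hat\psi^c-\tilde\psi^c\|_\infty\le C\delta.\tag{10}$$
Together with (9), this gives $\|\hat\psi^c-\phi_\star\|_\infty\le Ch^r$.

**Step 3: The map.** Let $\hat y=\hat T_f(x)$, $y_\star=T_\star(x)$ and $t=d(\hat y,y_\star)$. The upper bound on $\hat\psi$ and (10) give
$$c(x,\hat y)-\tilde\psi(\hat y)\le\hat\psi^c(x)+C\delta\le c(x,y_\star)-\tilde\psi(y_\star)+C\delta.$$
By (2) and the Lipschitz bound in (9),
$$\lambda(x)\,t^2\le Ch^{2r}+Ch^{r-1}t.$$
If $t\ge h^{r+1}$, then $h^{2r}\le h^{r-1}t$, so $t\le Ch^{r-1}/\lambda(x)$. If $t<h^{r+1}$, the same bound holds because $\lambda(x)\le1$.

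Finally, choose the largest $J$ for which the size bound is at most $W$. Then $h\le CW^{-2/p}$. Bounded values of $W$ are covered by $f=0$ after increasing $C$. ∎

### B.7 Proof of Theorem 5.4

Here all constants depend only on $\mathcal M$ and $r$. Let $h>0$ be small.

**Step 1: Many separated problems.** In one chart, take $N\ge h^{-p}/C$ disjoint cubes of side $h$. Let $\beta_i$ be the copy in the $i$-th cube of a fixed nonzero smooth bump, rescaled in the space variable. For $s\in\{0,1\}^N$, put
$$\psi_s=ah^r\sum_is_i\beta_i.$$
For a small constant $a$, these functions have $C^{r-1,1}$ norm at most one and satisfy Lemma B.3. Write $T_s=S_s^{-1}$ for their OT maps.

By the Varshamov–Gilbert bound, there is a set of at least $2^{N/8}$ strings that pairwise differ in at least $N/8$ places. For distinct strings $s,s'$ in this set, (O1) gives
$$\|\psi_s^c-\psi_{s'}^c\|_\infty=\|\psi_s-\psi_{s'}\|_\infty\ge h^r/C.\tag{11}$$
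The Lipschitz bounds of Lemma B.3 and the substitution $x=S_s(y)$ give
$$\mathrm{RMSE}(T_s,T_{s'})\ge\frac{\mathrm{RMSE}(S_s,S_{s'})}{C}\ge\frac{\|\nabla\psi_s-\nabla\psi_{s'}\|_{L^2}}{C'}\ge\frac{h^{r-1}}{C''}.\tag{12}$$

**Step 2: Counting networks.** Since $n\le2^W$, the number of architectures is at most
$$W\big(1+W(n+W)\big)^W\le e^{CW^2}.$$
Fix one and order its units topologically, with in-degrees $d_1,d_2,\dots$. We have $\sum_v(d_v+1)\le W$, so $\prod_vB(d_v+1)\le(2B)^W$. All unit values are therefore bounded by $Z=B(2B)^W$.

Change every weight by at most $\eta$, staying in $[-B,B]$. Let $D_v$ be the largest resulting change among the first $v$ units. Since $B\ge2$,
$$D_v+\eta Z\le B(d_v+1)(D_{v-1}+\eta Z).$$
The output thus changes by at most $\eta B(2B)^{2W}$. Dividing each parameter cube into small cells partitions $\mathcal{NN}(W,B)$ into at most
$$\exp\big(CW^2\log B+CW\log(1/h)\big)\tag{13}$$
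classes, within which the functions $f\circ\varphi$ differ by at most $h^{2r}$.

**Step 3: Comparison.** Within a class, the potentials differ by at most $h^{2r}$. By Lemma B.1, the maps differ by at most $Ch^r$ in RMSE. For small $h$, these are less than one third of the separations in (11) and (12).

Each class therefore comes within one third of the separation of at most one potential $\psi_s^c$, and of at most one map $T_s$. Choose $h^{-p}=A\,W^2\log B$ with $A$ a large constant. The logarithm of (13) is at most $C(1+\log A)W^2\log B$, whereas $N\ge AW^2\log B/C$. So $2^{N/8}$ exceeds twice the number of classes.

Some string $s$ is then missed by every class in both senses. The prepotential $\psi_\star=\psi_s$ satisfies both lower bounds. ∎
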